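# Tracing Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork, Smith, Steinke, Ullman and Vadhan (FOCS 2015) showed that about $n^2$ approximate one-way marginals of $n$ individuals expose a member of the dataset to an attacker who holds one reference sample. They assume that the attribute frequencies are drawn from a smooth density. We ask what tracing costs when this density is spread out, even arbitrarily close to uniform, but is not smooth.

Consider densities bounded above and below, constant accuracy, and $m=\Theta(n)$ reference samples. We show that the number of marginals needed in the worst case is $n^{2+n/m+o(1)}$. With $m=o(n)$, no polynomial number suffices. Below a threshold $m=\Theta(\sqrt n)$, which we determine up to constants, an accurate mechanism can make members and non-members *identically distributed* in every dimension. We prove matching upper and lower bounds of both kinds for every Hölder exponent below one, and for polynomially small error. Perfect untraceability occurs even for a fixed histogram prior, against $\Omega(n^{1/4})$ reference samples.

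## 1 Introduction

How much must an attacker know about a population in order to tell whether someone contributed to a published list of averages? The attack of Homer *et al.* [HSR+08] on genomic studies used exact averages and a large reference pool. Dwork *et al.* [DSSUV15] showed that neither is essential. A single reference sample suffices against every sufficiently accurate mechanism, provided that the attribute frequencies come from a *strong* distribution, which is essentially a density of bounded variation.

They justify this hypothesis with priors supported on a few points or short intervals. Such priors have gaps, and a mechanism can hide its input by rounding across a gap. These examples leave open whether smoothness matters for a prior with no gaps. If the density lies between $0.99$ and $1.01$, every rounding threshold is hit as often as under the uniform prior, and one might expect tracing to be just as easy.

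We show that it is far harder. A mechanism can combine small ripples in the prior with its own rounding errors, so that the evidence of membership is visible only to someone who knows the population very precisely. We determine how many reference samples and attributes it takes to recover that evidence.

### 1.1 Model and Assumptions

**Distributional Assumption.** Let $\mu$ be the uniform probability measure on $[-1,1]$. A *prior* is a density $\rho$ with respect to $\mu$. We draw $p^1,\dots,p^d$ independently from $\rho$. The dataset $x_1,\dots,x_n$, a non-member $y$, and reference samples $z_0,\dots,z_{m-1}$ are then drawn independently from the product distribution on $\{\pm1\}^d$ with mean $p$.

For $s\in[0,1)$ and $L>1$, let $\mathcal H(s,L)$ be the class of priors with
$$1/L\le\rho\le L\qquad\text{and}\qquad|\rho(p)-\rho(p')|\le L|p-p'|^s .$$
When $s=0$ the second condition is redundant. We write $\|f\|_{C^s}$ for the sum of the supremum norm and the $s$-Hölder seminorm.

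**Accuracy of the Mechanism.** A randomized mechanism maps the dataset to $q\in[-1,1]^d$. It is *$\alpha$-accurate* if $\|q-\bar x\|_\infty\le\alpha$ always, where $\bar x$ is the average row. It may depend on $\rho$, and it may correlate the columns arbitrarily. We assume $\alpha\le1/4$.

**The Attacker.** The attacker receives a target, the output $q$, and the reference samples, and answers IN or OUT. For $\delta\le 1/2$, it *traces with soundness $\delta$* if, for every $\alpha$-accurate mechanism:

- *Soundness:* it answers IN on $y$ with probability at most $\delta$.
- *Completeness:* with probability $1-o(1)$, it answers IN on at least one $x_i$.

Let $P_{\rm IN}$ be the law of the attacker's input when the target is a uniformly random member, and $P_{\rm OUT}$ its law when the target is $y$. Asymptotics are as $n\to\infty$, and *negligible* means $n^{-\omega(1)}$.

### 1.2 Our Results

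The answer is governed by the *roughness*
$$R=\alpha\,n^{(1-s)/2}.$$
Up to constants, this is the largest variation that a prior in $\mathcal H(s,L)$ can have over an interval of length $\alpha$, when viewed at the sampling scale $n^{-1/2}$. The analysis of [DSSUV15] applies when $R$ is a small constant. We treat large $R$.

**Theorem 1 (Main).** *Fix $s\in[0,1)$, $L>1$, $\beta,\eta>0$, and $a\ge0$ with $\gamma:=1-s-2a>0$. Let $\alpha=n^{-a+o(1)}$ and $m=(\beta+o(1))n$, and put*
$$d^*=\max\left\{\alpha^2n^2,\ nR^{2+2n/m}\right\}.$$

1. *If $d\ge n^{\eta}d^*\ln(1/\delta)$, then for every $\rho\in\mathcal H(s,L)$ some attacker traces with soundness $\delta$.*
2. *There are a prior with $\|\rho-1\|_{C^s}=o(1)$ and an $\alpha$-accurate mechanism such that, if $d\le n^{-\eta}d^*$, every attacker satisfies*
$$P_{\rm IN}[\mathrm{IN}]\le(1+o(1))\,P_{\rm OUT}[\mathrm{IN}]+n^{-\omega(1)}.$$

Part 2 rules out tracing with soundness $1/(2n)$. Letting $\beta\to0$ shows that $m=o(n)$ requires superpolynomial dimension. The next theorem locates the point at which no dimension suffices.

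**Theorem 2 (Threshold for Any Tracing).** *Fix $s\in[0,1)$, $L>1$ and $\zeta\in(0,1)$. There are $c_0,C_0>0$ such that the following hold whenever $n\ge C_0$ and $R\ge1$.*

1. *If $m\ge C_0R$ and $d\ge n^{C_0R}\ln(1/\delta)$, a single attacker traces with soundness $\delta$ for all $\rho\in\mathcal H(s,L)$.*
2. *If $1\le m\le c_0R$, there are a prior with $\|\rho-1\|_{C^s}\le\zeta$ and an $\alpha$-accurate mechanism for which $P_{\rm IN}=P_{\rm OUT}$ in every dimension $d$.*

**The Value of a Reference Sample.** For constant $\alpha$, the exponent of $d^*$ is $\max\{2,\ 2-s+(1-s)n/m\}$. With no smoothness, a reference pool as large as the study needs $n^{3+o(1)}$ attributes, and a pool half as large needs $n^{4+o(1)}$. For $0<s<1$, the exponent returns to $2$ exactly when $m/n\ge(1-s)/s$. Thus the pool needed for polynomial dimension jumps from one sample for Lipschitz priors (at small constant error) to $\Theta(n)$ samples for every $s<1$.

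**A Fixed Prior.** The hard priors above depend on $n$. Perfect untraceability does not require this.

**Theorem 3 (Histograms).** *There is an absolute constant $c_0>0$ with the following property. For every $\alpha$ there is a histogram prior with $O(1/\alpha)$ bins, of heights $1/2$ and $3/2$, such that whenever $1\le m\le c_0\alpha^{1/2}n^{1/4}$, some $\alpha$-accurate mechanism has $P_{\rm IN}=P_{\rm OUT}$ in every dimension.*

This prior is $\xi$-strong in the sense of [DSSUV15], with $\xi=O(1/\alpha)$. Their one-sample attack therefore succeeds once the error is reduced by a constant factor. So their requirement that $\alpha\xi$ be small is necessary in general, up to constants, for any attack with $o(n^{1/4})$ reference samples.

**What the Attacker Knows.** In all our lower bounds the prior and the mechanism are public, and the mechanism is symmetric and treats the columns independently. The attack in Theorem 1 uses $\rho$, but neither $p$ nor the mechanism. Section 5.2 removes the knowledge of $\rho$ at the cost of a factor $\sqrt n$ in $d$. We do not know whether that factor is necessary, or whether the exponent $1/4$ in Theorem 3 is optimal.

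### 1.3 Description of the Attacks and the Mechanism

Our attacks are built from the following test.

> 1. Compute a vector $\psi\in\mathbb R^d$ from $q$ and $z_1,\dots,z_{m-1}$.
> 2. On target $y$, output IN if $\langle y-z_0,\psi\rangle>\tau:=\|\psi\|_2\sqrt{8\ln(1/\delta)}$. Otherwise output OUT.
>
> *Figure 1: The basic test.*

The one-sample attack of [DSSUV15] uses $\psi=q$. For Theorem 1 we weight each column by an unbiased estimate of a polynomial approximation to $1/\rho(p^j)$. This makes the prior look uniform at every scale that the mechanism can resolve.

Here is the intuition for the exponent when $s=0$ and $\alpha$ is constant. Averaging $n$ samples damps an oscillation of frequency $\omega$ by about $e^{-\omega^2/2n}$. Leakage depends on a derivative, which gains a factor $\omega$, so the mechanism can use frequencies up to $\omega\approx\sqrt{n\ln n}$. If the prior oscillates at this frequency too, the product of the two oscillations has a constant part, which can cancel the usual membership signal. The attacker sees the remaining signal damped by $e^{-\omega^2/2m}=n^{-n/2m}$. This costs a factor $n^{n/m}$ in the dimension.

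### 1.4 Comparison with Previous Work

- Fingerprinting attacks [Tar08, BUV14, SU17] choose a convenient prior and give $p$ to the attacker. The attacks of [DSSUV15] allow any strong prior, and reach dimension $\tilde O(\alpha^2n^2)$ with $\tilde O(1/\alpha^2)$ reference samples. We use their model, their correlation identity, and their device of subtracting one reference sample.
- Haghifam, Smith and Ullman [HSU25] give the closest lower bounds. For Gaussian data with known covariance and noise level $\alpha$, they prove that $d\gtrsim n+\alpha^2n^2+n^2/m$ is needed; see [SOJH09] for exact statistics. With unknown covariance they show that $\Omega(n+\alpha^2n^2)$ reference samples can be necessary, using a mechanism that depends on the hidden covariance. Our obstruction needs neither correlated attributes nor a hidden mechanism, and it can make the attacker's advantage exactly zero.
- Furon and Pérez-Freire [FP09] observed that colluders can cancel the information available to a fingerprinting decoder at some values of $p$. Rassouli, Rosas and Gündüz [RRG19] study outputs that are exactly independent of each single sample. Neither work treats an attacker with a reference pool.

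The singular value decomposition in Lemma 5 is classical [Der81, DKS08]. Unbiased estimation of a polynomial approximant is a standard idea in functional estimation; see for example [CL11].

## 2 Tracing with a Large Reference Pool

We prove Theorem 1(1). When discussing one column we omit its index. For a function $f$ of the mean of $n$ bits, write $(B_nf)(p)=\mathbb E[f(\bar x)\mid p]$. We use the identity [DSSUV15, Lemma 16]
$$\mathbb E\big[f(\bar x)\cdot n(\bar x-p)\mid p\big]=(1-p^2)(B_nf)'(p).\tag{1}$$

### 2.1 Soundness Analysis

**Proposition 4 (Soundness).** *For any choice of $\psi$, the test in Figure 1 answers IN on a non-member with probability at most $\delta$.*

*Proof.* Condition on $p$ and $\psi$. The terms $(y^j-z_0^j)\psi^j$ are independent, have mean zero, and are bounded by $2|\psi^j|$. Apply Hoeffding's inequality. □

### 2.2 Correlation Analysis

Let $\varphi_k$ be the Legendre polynomials, orthonormal in $L^2(\mu)$. They satisfy
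$$\int(1-p^2)\varphi_k'\varphi_l'\,d\mu=k(k+1)\,\mathbf 1[k=l].\tag{2}$$
When $p\sim\mu$, the mean $\bar x$ is uniform on its $n+1$ possible values. In this section $\|\cdot\|$ is the $L^2$ norm for $\mu$ or for this uniform distribution.

**Lemma 5.** *There is an orthonormal basis $\varphi_{n,0},\dots,\varphi_{n,n}$ of functions of $\bar x$ with $B_n\varphi_{n,k}=\sigma_{n,k}\varphi_k$, where*
$$\sigma_{n,k}^2=\prod_{i=1}^k\frac{n+1-i}{n+1+i}\le\exp\left(-\frac{k(k+1)}{n+1}\right).$$
*For $k=o(n)$, the exponent is correct up to a factor $1+o(1)$.*

*Proof.* The adjoint $B_n^*$ is posterior expectation under the uniform prior. Let $S$ count the entries equal to $+1$. Then $B_nB_n^*$ maps $((1+p)/2)^k$ to
$$\frac{\mathbb E[(S+1)\cdots(S+k)\mid p]}{(n+2)\cdots(n+k+1)}.$$
This is a polynomial of degree $k$ in $(1+p)/2$ with leading coefficient $\sigma_{n,k}^2$. The operator is self-adjoint and preserves degrees, so $\varphi_k$ is an eigenfunction with eigenvalue $\sigma_{n,k}^2$. Take $\varphi_{n,k}=B_n^*\varphi_k/\sigma_{n,k}$. The estimates follow from $\ln\frac{1+u}{1-u}=2u+2u^3/3+\cdots$. □

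**The weights.** Fix a constant $\kappa>\gamma$ and put $K=\lceil\sqrt{\kappa n\ln n}\rceil$. Let $W=\sum_{k\le K}W_k\varphi_k$ be the orthogonal projection of $1/\rho$ onto polynomials of degree at most $K$, taken in $L^2(\rho\,d\mu)$.

Split $z_1,\dots,z_{m-1}$ into two groups. The first has $\lceil m/\ln n\rceil$ samples and mean $w$. The second has the remaining $m'=(\beta+o(1))n$ samples and mean $u$. The attack uses
$$\psi^j=(q^j-w^j)\,\widehat W(u^j),\qquad\widehat W=\sum_{k\le K}\frac{W_k}{\sigma_{m',k}}\,\varphi_{m',k}.$$
By Lemma 5, $\mathbb E[\widehat W(u)\mid p]=W(p)$.

**Lemma 6.** *The function $r=W\rho-1$ is orthogonal in $L^2(\mu)$ to all polynomials of degree at most $K$. Moreover,*
$$\|r\|=O(n^{-s/2})\qquad\text{and}\qquad\|\widehat W\|^2\le O(1)+n^{\kappa/\beta-s+o(1)}.$$

*Proof.* Orthogonality is the definition of the projection. By Jackson's theorem [DL93], the $s$-Hölder function $1/\rho$ is uniformly within $O(l^{-s})$ of a polynomial of degree $l$. For $s=0$ this is trivial. Take $l=\lfloor\sqrt n\rfloor\le K$. The norms of $L^2(\mu)$ and $L^2(\rho\,d\mu)$ are equivalent, so $\|W-1/\rho\|=O(n^{-s/2})$, which bounds $\|r\|$.

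It also follows that $\sum_kW_k^2=O(1)$ and $\sum_{k>l}W_k^2=O(n^{-s})$. By Lemma 5, $\sigma_{m',k}^{-2}$ is $O(1)$ for $k\le l$, and at most $n^{\kappa/\beta+o(1)}$ for $k\le K$. □

The members' total score in one column is $Y=n(\bar x-z_0)\psi$. The mechanism sees only $x$. Hence, given the whole dataset and the whole output, the pairs $(p^j,z^j)$ are independent across columns, and the law of each depends only on $\bar x^j$. In particular,
$$\mathbb E[Y\mid x,q]=\Gamma_0(\bar x)+(q-\bar x)\Gamma_1(\bar x)\ \ge\ X:=\Gamma_0(\bar x)-\alpha|\Gamma_1(\bar x)|,\tag{3}$$
where
$$\Gamma_0=\mathbb E[n(\bar x-p)^2W(p)\mid\bar x],\qquad\Gamma_1=\mathbb E[n(\bar x-p)W(p)\mid\bar x].$$
The lower bound $X$ does not depend on the mechanism.

**Lemma 7.** *For large $n$, $\mathbb E[X]\ge1/3$.*

*Proof.* By orthogonality, $\mathbb E[\Gamma_0]=\int(1-p^2)(1+r)\,d\mu=2/3$.

Let $f=\operatorname{sign}\Gamma_1$ and $g=B_nf=\sum_kf_k\sigma_{n,k}\varphi_k$, where $\sum_kf_k^2\le1$. By (1),
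$$\mathbb E|\Gamma_1|=\int(1-p^2)g'\,d\mu+\int(1-p^2)g'r\,d\mu .$$
The first integral equals $\int2pg\,d\mu\le1$. In the second, the terms with $k<K$ vanish by Lemma 6. By Cauchy–Schwarz and (2), the rest is at most
$$\|r\|\cdot\max_{k\ge K}\sqrt{k(k+1)}\,\sigma_{n,k}\le n^{(1-s-\kappa)/2+o(1)}.$$
Therefore $\alpha\,\mathbb E|\Gamma_1|\le1/4+n^{(\gamma-\kappa)/2+o(1)}=1/4+o(1)$. □

### 2.3 Completeness Analysis

*Proof of Theorem 1(1).* We have $|\psi|\le\psi_*:=(\alpha+|\bar x-w|)\,|\widehat W(u)|$. Given $p$, the two factors are independent, and $\mathbb E[(\bar x-w)^2\mid p]=O(\ln n/n)=o(\alpha^2)$. Since $\rho\le L$,
$$V:=\mathbb E[\psi_*^2]=O(\alpha^2\|\widehat W\|^2).$$
Note that
$$nR^{2+2n/m}=n^{1+\gamma+\gamma/\beta+o(1)}=\alpha^2n^2\cdot n^{\gamma/\beta-s+o(1)}.$$
By Lemma 6, we can thus choose $\kappa$ close enough to $\gamma$ that $n^2V\le n^{\eta/2}d^*$.

Both $|Y|\le2n\psi_*$ and $|X|\le2n\,\mathbb E[\psi_*\mid\bar x]$ have second moment at most $4n^2V$. The $X^j$ are independent, and the $Y^j$ are independent given $(x,q)$. Apply Chebyshev's inequality to $\sum_jX^j$ and to $\sum_j(Y^j-\mathbb E[Y^j\mid x,q])$. With (3) and Lemma 7, this gives
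$$\sum_{i=1}^n\langle x_i-z_0,\psi\rangle=\sum_jY^j\ge d/6\tag{4}$$
with probability $1-O(n^2V/d)=1-o(1)$.

By Markov's inequality, $\|\psi\|_2^2\le dV\ln n$ with probability $1-o(1)$. In that case $n\tau=o(d)$. So by (4), some member's score exceeds $\tau$. Soundness is Proposition 4. □

## 3 Hiding from a Large Reference Pool

We prove Theorem 1(2). Suppose first that $d^*=\alpha^2n^2$. Take the uniform prior, and add Gaussian noise of standard deviation $\alpha/\ln n$ to each coordinate of $\bar x$. Truncate the noise to $[-\alpha,\alpha]$ and clip the output to $[-1,1]$. Truncation occurs with negligible probability. The $\ell_2$ sensitivity is $2\sqrt d/n\le2\alpha n^{-\eta/2}$, so the mechanism is $(o(1),n^{-\omega(1)})$-differentially private by the standard Gaussian mechanism bound [DR14, Theorem A.1]. Replacing the target's row by a fresh sample gives the claim.

The rest of this section handles the other term of $d^*$.

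### 3.1 Rounding Mechanisms

Partition $[-1,1]$ into $\lceil2/\alpha\rceil$ *cells* of equal length $\Delta\in[\alpha/2,\alpha]$, and name each cell by its center $c$. A *rounding mechanism* acts independently on each column. It outputs an endpoint of the cell containing $\bar x$, with probabilities that depend only on $\bar x$. Every rounding mechanism is $\alpha$-accurate.

Such a mechanism is specified by one *rule* $G_c(\bar x)=\mathbb P[q>c\mid\bar x]$ for each cell. The rule is $0$ to the left of the cell, $1$ to its right, and arbitrary in $[0,1]$ on the cell. Write $g_c=B_nG_c$. For a column $z\in\{\pm1\}^m$ of reference data, let $\pi_z(p)=\prod_l(1+z_lp)/2$, and define the *leakage*
$$\ell_c(z)=\int(1-p^2)\,g_c'(p)\,\pi_z(p)\,\rho(p)\,d\mu .$$

**Lemma 8.** *In one column, for $b\in\{\pm1\}$,*
$$(P_{\rm IN}-P_{\rm OUT})[\,\text{target}=b,\ q>c,\ \text{references}=z\,]=b\,\ell_c(z)/2n .$$

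*Proof.* Given $p$, the difference is $\pi_z(p)\,\mathbb E[G_c(\bar x)\,b(x_1-p)/2\mid p]$. Use symmetry and (1), and integrate over $p$. □

### 3.2 The Mechanism and the Prior

Fix a constant $\kappa\in(0,\gamma)$. We use the coordinate $t$ defined by $p=\tanh t$, in which $(1-p^2)\frac d{dp}=\frac d{dt}$. For the cell with center $c=\tanh t_c$, put
$$v=1-c^2,\qquad N=\Big\lceil\frac{v\ln^3n}{\alpha}\Big\rceil,\qquad w=\frac{\alpha}{v\ln n},\qquad\theta=\sqrt{\frac{\kappa\ln n}{nv}} .$$
Its *window* is $I_c=\{|t-t_c|\le w\}$. Since $v\ge\alpha/4$ and $a<1/2$,
$$w=o(1),\qquad Nw\ge\ln^2n,\qquad N\theta=n^{-\Omega(1)},\qquad\theta=o(w).$$
For $|t-t_c|\le3w$ we have $1\pm p=(1+o(1))(1\pm c)$ and $|p-c|=o(\Delta)$. All estimates in this section are uniform over cells.

> 1. Let $c$ be the cell containing $\bar x$. Permute the column at random, and set aside two blocks of $\lfloor n/\ln n\rfloor$ bits.
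> 2. On each block run a walk from $0$. On reading the bit $b$, move by $b$ with probability $(1-bc)/2$, and otherwise stay put. The block votes *up* if the walk reaches $N$ before reaching $-N$ or exhausting the block. Otherwise it votes *down*.
> 3. If the votes agree, round in that direction. Otherwise round up with probability $(1+\cos\theta\Sigma)/2$, where $\Sigma$ is the sum of the remaining $n'$ bits.
>
> *Figure 2: The mechanism on one column.*

Define
$$T(t)=\frac1{1+e^{-2N(t-t_c)}},\qquad E(t)=\left(\frac{\cosh(t+i\theta)}{\cosh t}\right)^{n'},\qquad\tilde g=T+T(1-T)\operatorname{Re}E .$$

**Lemma 9.** *Up to uniformly negligible error, $g_c$ equals $0$ to the left of $I_c$, equals $\tilde g$ on $I_c$, and equals $1$ to the right of $I_c$.*

*Proof.* Fix $p$, and run the procedure for cell $c$ regardless of $\bar x$. The probabilities of an up step and a down step have ratio $e^{2(t-t_c)}$ and sum $(1-pc)/2\ge v/4$. By the gambler's ruin formula, an unlimited walk exits at $N$ with probability $T$.

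From any starting point, the expected exit time is $O(N^2/v)\le n^{2a+o(1)}$. Repeated use of Markov's inequality shows that a block is exhausted with negligible probability.

Also $\mathbb E[e^{i\theta\Sigma}\mid p]=(\cos\theta+ip\sin\theta)^{n'}=E$. So, up to negligible error, the procedure rounds up with probability
$$T^2+T(1-T)(1+\operatorname{Re}E)=\tilde g .$$
Outside the window, $T$ is within $e^{-2\ln^2n}$ of $0$ or $1$. Finally, $|\bar x-p|\le\Delta/4$ except with negligible probability. On that event, $\bar x$ lies in cell $c$ if $t\in I_c$. If $t\notin I_c$, it lies in cell $c$ or in a cell on the same side of $c$ as $p$. □

Since $dT/dt=2NT(1-T)$, we have
$$\frac{d\tilde g}{dt}=2NT(1-T)(1+\operatorname{Re}F),\qquad F:=E\cdot\left(1-2T+\frac{dE/dt}{2NE}\right).\tag{5}$$
These functions extend to complex $t$, as does $\pi_z=e^{t\sum_lz_l}/(2\cosh t)^m$.

**Lemma 10.** *Let $A=\alpha\,n^{(1-\kappa)/2}/\sqrt v$. For real $t,u$ with $|t-t_c|\le3w$ and $|u|\le1/\beta$,*
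$$|F(t+iu\theta)|=A\,n^{-\kappa u+o(1)},\qquad|\pi_z(t+iu\theta)|=\pi_z(t)\,n^{\beta\kappa u^2/2+o(1)}.$$
*The moduli of $T(1-T)$ and $\operatorname{sech}^2$ at $t+iu\theta$ are $1+o(1)$ times their values at $t$.*

*Proof.* For real $h$,
$$|\cosh(t+ih)|^2=\cosh^2t\cdot\big(1-\operatorname{sech}^2t\,\sin^2h\big).$$
Here $\operatorname{sech}^2t=(1+o(1))v$ and $nv\theta^2=\kappa\ln n$. This gives the estimate for $\pi_z$, and also
$$|E(t+iu\theta)|=n^{-\kappa((1+u)^2-u^2)/2+o(1)}=n^{-\kappa/2-\kappa u+o(1)}.$$
The same identity gives the last sentence of the lemma, because $T(1-T)=\frac14\operatorname{sech}^2(N(t-t_c))$ and $N\theta=o(1)$.

It remains to estimate the bracket in (5). The term $1-2T=-\tanh(N(t-t_c))$ stays bounded at the shifted point. The logarithmic derivative of $E$ is $in'\sin\theta/(\cosh(t+i\theta)\cosh t)$, whose modulus at the shifted point is $(1+o(1))nv\theta$. After division by $2N$ this is $\alpha\sqrt{n/v}\,n^{o(1)}$, which tends to infinity and so dominates. □

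In particular, $F$ has no zeros in this region. Let $\chi_c$ equal $1$ on $I_c$, vanish for $|t-t_c|\ge2w$, and be linear in $t$ in between. Writing $F_c$ for the function $F$ of cell $c$, we define the prior by
$$\rho=\frac1Z\Big(1-2\sum_c\chi_c\operatorname{Re}\frac1{F_c}\Big),$$
where $Z$ is the normalizing constant.

**Lemma 11.** *We have $\|\rho-1\|_{C^s}=n^{-\Omega(1)}$, and $\rho$ is $n^{O(1)}$-Lipschitz.*

*Proof.* The summands have disjoint supports, and each is bounded by $n^{o(1)}/A$. Apply Cauchy's estimate to $1/F$ on discs of radius $\theta/\ln n$, and recall that $\theta\le w$. The derivative of a summand with respect to $p$ is then at most $n^{o(1)}/(Av\theta)=n^{o(1)}\sqrt{n/v}/A$. Interpolating between these two bounds, its $C^s$ norm is at most
$$n^{o(1)}(n/v)^{s/2}/A\le n^{(\kappa-\gamma)/2+o(1)}.$$
Hence also $Z=1\pm n^{-\Omega(1)}$. □

### 3.3 Leakage Analysis

Put $D=n^{1+\kappa+\kappa/\beta}$. An *error term* $e(\cdot)$ is a nonnegative function whose sum over all arguments is negligible.

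**Lemma 12.** *For some error term $e$,*
$$|\ell_c(z)|\le n^{1+o(1)}\sqrt{v/D}\int_{I_c}T(1-T)\,\pi_z\,d\mu+e(z).$$

*Proof.* Let $\Psi_z=(1-p^2)\pi_z\rho$. By Lemma 11 and the identity $(1-p^2)\pi_z'=\pi_z\sum_l(z_l-p)$, we have $\sum_z(|\Psi_z|+|\Psi_z'|)\le n^{O(1)}$. Integrate by parts on each of the three intervals of Lemma 9. This shows that, up to an error term,
$$\ell_c(z)=\int_{I_c}\frac{d\tilde g}{dt}\,\pi_z\,\rho\,d\mu .$$

The prior was chosen for the following identity, valid for every nonzero complex $F$:
$$(1+\operatorname{Re}F)\Big(1-2\operatorname{Re}\frac1F\Big)=\operatorname{Re}\Big(F-\frac2{\bar F}-\frac F{\bar F}\Big).$$
The constant term has cancelled. Let $F^*(t)=\overline{F(\bar t)}$ and $\Phi=F-2/F^*-F/F^*$. Then $\Phi$ is holomorphic in the region of Lemma 10. By (5) and $d\mu=\frac12\operatorname{sech}^2t\,dt$, the integral above equals
$$\frac NZ\operatorname{Re}\int_{t_c-w}^{t_c+w}T(1-T)\,\Phi\,\pi_z\operatorname{sech}^2t\;dt .$$

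Move the contour up by $i\theta/\beta$. On the vertical sides, $|T(1-T)|=O(e^{-2\ln^2n})$. The other factors are at most $n^{O(1)}$ times the value of $\pi_z$ at the real endpoint, so these sides contribute an error term.

On the top side, Lemma 10 with $u=\pm1/\beta$ gives, up to factors $n^{o(1)}$,
$$|F|=An^{-\kappa/\beta},\qquad|1/F^*|=A^{-1}n^{-\kappa/\beta},\qquad|F/F^*|=n^{-2\kappa/\beta}.$$
Since $A\ge1$, we get $|\Phi|\le An^{-\kappa/\beta+o(1)}$. The modulus of $\pi_z$ grows by a factor $n^{\kappa/(2\beta)+o(1)}$. The lemma follows because
$$NA\,n^{-\kappa/(2\beta)}=n^{1+o(1)}\sqrt{v/D}.\qquad\square$$

*Proof of Theorem 1(2).* Consider one column and an outcome $o=(b,q,z)$. Let $c$ be a cell with endpoint $q$. On $I_c$ we have $|E|\le1/2$, so $\min(\tilde g,1-\tilde g)\ge T(1-T)/2$. By Lemma 9,
$$P_{\rm OUT}(o)\ge\frac{1+bc}8\int_{I_c}T(1-T)\,\pi_z\,d\mu-e(o).$$
By Lemma 8, $|P_{\rm IN}(o)-P_{\rm OUT}(o)|\le\sum_c|\ell_c(z)|/2n$, where the sum is over the one or two cells with endpoint $q$. Lemma 12 now gives, with a new error term,
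$$|P_{\rm IN}(o)-P_{\rm OUT}(o)|\le\lambda(o)P_{\rm OUT}(o)+e(o),\qquad\lambda(o)=\frac{n^{o(1)}}{\sqrt D}\sum_c\sqrt{\frac{1-bc}{1+bc}}.\tag{6}$$

Since $1\pm c\ge\Delta/2$ and $D\ge n$, we have $n^{-O(1)}\le\lambda\le n^{-\Omega(1)}$. Except with negligible probability, $p$ is within $2\Delta$ of the centers adjacent to $q$, and then $1+bp\le5(1+bc)$. So $P_{\rm OUT}(b,q)\le3(1+bc)\,\mathbb P[q]$ up to negligible error. Consequently,
$$\mathbb E_{\rm OUT}[\lambda^2]\le n^{o(1)}/D .$$

Call $o$ *bad* if the left side of (6) exceeds $2\lambda(o)P_{\rm OUT}(o)$. A bad outcome has $P_{\rm OUT}(o)\le e(o)/\lambda(o)$. So by (6), the bad outcomes have negligible mass under both laws.

Let $\Lambda=\ln(P_{\rm IN}/P_{\rm OUT})$ on good outcomes, and $\Lambda=0$ on bad ones. Then $|\Lambda|\le4\lambda$ and $\mathbb E_{\rm IN}[\Lambda^2]\le n^{o(1)}/D$. From $\ln x\le x-1$,
$$\mathbb E_{\rm IN}[\Lambda]\le\sum_{\rm good}\frac{(P_{\rm IN}-P_{\rm OUT})^2}{P_{\rm OUT}}+\sum_{\rm good}(P_{\rm IN}-P_{\rm OUT})\le\frac{n^{o(1)}}D .$$

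Choose $\kappa$ close enough to $\gamma$ that $d\le n^{-\eta/2}D$. The columns are independent under both laws. By Bernstein's inequality and a union bound, outside an event of negligible $P_{\rm IN}$-probability, every column is good and $\sum_j\Lambda^j\le1/\ln n$. Outside that event the likelihood ratio of the attacker's whole input is at most $e^{1/\ln n}$, which proves the theorem. □

## 4 Tracing from Few Reference Samples

### 4.1 An Attack with $O(R)$ Samples

*Proof of Theorem 2(1).* Let $k$ be the least odd integer above a sufficiently large constant multiple of $R$. Use Figure 1 with
$$\psi^j=\mathbf 1\big[|q^j|\le1/2\big]\prod_{l=1}^k(q^j-z_l^j).$$
Consider a column with $|q|\le1/2$, so that $|\bar x|\le3/4$. Condition on $(x,q)$, and put $U=\bar x-p$ and $e=q-\bar x$. The conditional mean of $(\bar x-z_0)\psi$ is
$$\mathbb E[U(e+U)^k]=e^k\,\mathbb E[U]+\mathbb E\big[U\big((e+U)^k-e^k\big)\big].\tag{7}$$

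Under the uniform prior the posterior is a rescaled Beta distribution, with $\mathbb E_0[U]=2\bar x/(n+2)$ and $\mathbb E_0[U^2]=O(1/n)$. Its normal approximation is uniform for $|\bar x|\le3/4$. So each of the events $\pm U\ge n^{-1/2}$ has probability $\Omega(1)$.

The prior $\rho$ changes the posterior density by a factor in $[L^{-2},L^2]$, so these events still have probability $\Omega(1)$. Moreover,
$$|\mathbb E[U]|\le L\,\big|\mathbb E_0[U\rho(p)]\big|\le L^2\big(|\mathbb E_0[U]|+\mathbb E_0|U|^{1+s}\big)=O(n^{-(1+s)/2}).$$
The first term of (7) is therefore $O(|e|^{k-1}R/n)$ in absolute value.

Since $k$ is odd, the integrand of the second term is nonnegative. When $eU\ge0$ and $|U|\ge n^{-1/2}$, it is at least $\frac12\big(k|e|^{k-1}/n+n^{-(k+1)/2}\big)$. By the choice of $k$, (7) is $\Omega(n^{-(k+1)/2})$.

Every column with $|\bar x|\le1/4$ is used by the attack, and with probability $1-o(1)$ there are $\Omega(d)$ such columns. The columns are independent given $(x,q)$, and $|\psi^j|\le2^k$. For large $C_0$, Chebyshev's inequality shows that the members' average score is $\Omega(dn^{-(k+1)/2})$ with probability $1-o(1)$. This exceeds $\tau\le2^k\sqrt{8d\ln(1/\delta)}$. □

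### 4.2 A Criterion for Perfect Untraceability

For $x\in(-1,1)$, the function $p\mapsto\mathbb P[\bar x>x\mid p]$ increases from $0$ to $1$. Let $V_x$ be a random variable with this distribution function. It is one of the order statistics in [DSSUV15, Lemma 14]. Hoeffding's inequality gives $\mathbb P[|V_x-x|>u]\le2e^{-nu^2/2}$, and hence
$$\mathbb E|V_x-x|\le\sqrt{2\pi/n},\qquad\mathbb E\big[e^{\lambda|V_x-x|}-1\big]=O(\lambda/\sqrt n)\quad\text{for }0\le\lambda\le\sqrt n.\tag{8}$$
Put $M=m+2$. For a polynomial $Q$, define $h(x)=\mathbb E[Q(V_x)\rho(V_x)]$.

**Lemma 13.** *Suppose that for every cell and every nonzero $Q$ of degree at most $M$, there are $r\ge0$ and points $x_0\le\dots\le x_{2r}$ in the interior of the cell with*
$$\sum_{i=0}^{2r}(-1)^ih(x_i)\le0.$$
*Then some rounding mechanism has $P_{\rm IN}=P_{\rm OUT}$ in every dimension.*

*Proof.* Fix a cell. As $G$ ranges over its rules, the vectors
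$$\Big(\int p^l\,(B_nG)'(p)\,\rho(p)\,dp\Big)_{l=0}^M$$
form a compact convex set. If this set missed the origin, a separating hyperplane would give a polynomial $Q$ with $\int Q\,(B_nG)'\rho\,dp>0$ for every rule $G$. But $G=\sum_i(-1)^i\mathbf 1[\bar x>x_i]$ is a rule, and for it the integral is the alternating sum in the hypothesis.

So some rule makes the integral vanish for every $Q$ of degree at most $M$, including each $(1-p^2)\pi_z$. Choose such a rule in every cell. Then all the $\ell_c(z)$ vanish. The joint law of the target and the references is the same in both experiments, so Lemma 8 shows that the one-column laws agree. The columns are independent. □

### 4.3 An Oscillating Prior

We need a point near which a given polynomial varies slowly.

**Lemma 14.** *Let $Q\ne0$ have degree at most $M$. Let $c\in\mathbb R$, $w>0$ and $\lambda=8M/w$. There is a point $p_0$ with $|p_0-c|<w$, $Q(p_0)\ne0$, and $|Q^{(k)}(p_0)|\le\lambda^k|Q(p_0)|$ for all $k$.*

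*Proof.* Let $X\sim N(c,\sigma^2)$ with $\sigma=w/(4\sqrt M)$. Expanding in Hermite polynomials gives
$$\mathbb E[Q'(X)^2]\le\frac M{\sigma^2}\,\mathbb E[Q(X)^2],\qquad\mathbb E[(X-c)^2Q(X)^2]\le(4M+2)\sigma^2\,\mathbb E[Q(X)^2].$$
Here $M/\sigma^2=\lambda^2/4$. Iterating the first inequality,
$$\mathbb E\Big[\sum_{k\ge1}\frac{Q^{(k)}(X)^2}{\lambda^{2k}}+\frac{(X-c)^2Q(X)^2}{w^2}\Big]\le\Big(\frac13+\frac38\Big)\mathbb E[Q(X)^2].$$
So at some point $p_0$ the bracket is strictly less than $Q(p_0)^2$. □

*Proof of Theorem 2(2).* Take
$$\rho(p)=1+\varepsilon\sin\omega p,\qquad\omega=\sqrt n/10,\qquad\varepsilon=\zeta\omega^{-s}/3.$$
Then $\|\rho-1\|_{C^s}\le\zeta$. We verify the hypothesis of Lemma 13.

Given a cell $c$ and a polynomial $Q$, apply Lemma 14 with $w=\Delta/4$. Rescale $Q$ by a positive number so that $|Q(p_0)|=1$. Taylor expansion gives $|Q'(p_0+u)|\le\lambda e^{\lambda|u|}$ for all real $u$. Also $\lambda/(\varepsilon\omega)=O(m/R)=O(c_0)$.

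Let $J=[p_0,\ p_0+20/(\varepsilon\omega)]$. If $c_0$ is small enough, then:

- $J$ lies in the interior of the cell, and $|Q-Q(p_0)|\le0.01$ on $J$.
- On $J$, the value of $Q$ changes by at most $\varepsilon/10$ over a distance $\pi/\omega$.
- For $x\in J$, we have $|h(x)/Q(x)-\rho(x)|\le\varepsilon/3$.

The last item follows from (8). Replacing $Q(V_x)$ by $Q(x)$ costs $O(\lambda/\sqrt n)=O(c_0\varepsilon)$, and $|\mathbb E\rho(V_x)-\rho(x)|\le\varepsilon\omega\sqrt{2\pi/n}<0.26\,\varepsilon$.

If $Q(p_0)=-1$, then $h(p_0)<0$ and one point suffices. Otherwise let $r=\lceil2/\varepsilon\rceil$. Let $x_0<\dots<x_{2r}$ be consecutive extrema of $\rho$, starting from its first minimum in $J$. They all lie in $J$. We have $h(x_0)\le1.01$ and
$$h(x_{2i-1})-h(x_{2i})\ge0.99\cdot\frac{4\varepsilon}3-\frac\varepsilon{10}\ge\varepsilon .$$
The alternating sum is thus at most $1.01-r\varepsilon<0$. □

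## 5 Extensions

### 5.1 A Fixed Histogram

*Proof of Theorem 3.* Let $\rho=3/2$ on the middle half of each cell, and $\rho=1/2$ elsewhere. Suppose that the hypothesis of Lemma 13 fails for a cell $c$ and a polynomial $Q$. Then $h>0$ on the interior of the cell.

The function $h$ takes finitely many values there, so let $x_0$ minimize it. We assume $x_0\le c$; the other case is the mirror image. Positivity of the three-point alternating sums gives
$$h(x)<h(x_0)+h(x')\le2h(x')\qquad\text{for interior points }x_0\le x\le x'.\tag{9}$$

Let $t=c+\Delta/4$, where $\rho$ drops from $3/2$ to $1/2$. Rescale $Q$ so that $\max_{[x_0,t]}|Q|=1$. Markov's polynomial inequality [DL93] states that $\max_J|Q'|\le(2M^2/|J|)\max_J|Q|$ on any interval $J$. Apply it repeatedly on $[x_0,t]$, and put $\lambda=8M^2/\Delta$. Taylor expansion gives
$$|Q(x+u)-Q(x)|\le e^{\lambda|u|}-1\qquad\text{for }x\in[x_0,t]\text{ and all real }u.$$

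By assumption, $\lambda/\sqrt n=O(c_0^2)$ and $\Delta\sqrt n\ge1/(2c_0^2)$. Put $t_\pm=t\pm5/\sqrt n$. For small $c_0$, (8) and the tail bound on $V_x$ give the following, each up to an error of at most $0.01$:
$$h(x)=Q(x)\,\mathbb E\rho(V_x)\ \text{ on }[x_0,t],\qquad h(t_-)=\tfrac32Q(t),\qquad h(t_+)=\tfrac12Q(t).$$

At a point of $[x_0,t]$ where $|Q|=1$, positivity of $h$ forces $Q=1$, and so $h\ge0.49$ there. By (9), $h(t)\ge0.245$, and hence $Q(t)\ge0.15$. But then
$$h(t_-)-2h(t_+)\ge Q(t)/2-0.03>0,$$
which contradicts (9). □

### 5.2 Tracing Without Knowing the Prior

**Proposition 15.** *In the setting of Theorem 1, if $d\ge n^{1/2+\eta}d^*\ln(1/\delta)$, then a single attacker traces with soundness $\delta$ for all $\rho\in\mathcal H(s,L)$.*

*Proof.* We use the notation of Section 2. For $0\le k\le K$, let $\psi_k^j=(q^j-w^j)\varphi_{m',k}(u^j)$. Run Figure 1 with each of the vectors $\pm\psi_k$ at level $\delta/(2K+2)$, and answer IN if any test does. Soundness follows from a union bound.

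Let $\tau_k$ be the threshold for $\psi_k$, and let $S_k$ be the members' total score. If no member is accused, then $|S_k|\le n\tau_k$ for all $k$. The left side of (4) equals $\sum_k(W_k/\sigma_{m',k})S_k$. So whenever (4) holds and no member is accused, Cauchy–Schwarz gives
$$d/6\le n\|\widehat W\|\Big(\sum_k\tau_k^2\Big)^{1/2}.$$
But $\mathbb E\sum_k\tau_k^2=O(K\alpha^2d\ln(K/\delta))$. Choosing $\kappa$ so that $\alpha^2n^2\|\widehat W\|^2\le n^{\eta/2}d^*$, Markov's inequality shows that this event has probability $o(1)$. □
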